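\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\nx}{^{\langle 1\rangle}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the limits of finite tests for backward accessibility of nonlinear discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that the finite test for forward accessibility of generically submersive rational systems has no counterpart for backward accessibility. A planar single-input polynomial system is constructed that is forward accessible from every state in two steps, while backward accessibility to a given rational state is undecidable. For analytic systems that are submersive at every point and have a connected input set and a finite accessibility index $r^*$, a test does exist at the targets from which the system is forward accessible. With $n$ states and $m$ inputs, $\sum_{i=1}^n(r^*+1-\lceil i/m\rceil)$ steps suffice. This number is attained by reversible rational systems for all $n$, $m$ and $r^*\ge n/m$. At the remaining targets the problem can again be undecidable, as a four-dimensional polynomial system with $r^*=1$ shows.
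\end{abstract}

\section{Introduction}

A control system is forward accessible from a state if it can be driven from that state to all points of some open set. It is backward accessible to a state if all points of some open set can be driven there. Neither definition limits the number of steps. Sarafrazi, Pawluszewicz, Bartosiewicz and Kotta \cite{SPBK} proved that for forward accessibility a limit nevertheless exists, provided that the system is generically submersive and is either rational or analytic on a compact semianalytic set. A single number $r^*$ of steps, the accessibility index, then settles the question at all states, and the states that fail the test form an algebraic or analytic set $S_\infty$.

A remark in \cite[Sec.~IV-A]{SPBK} proposes to handle backward accessibility in the same way, through the time-inverse system, and suggests that submersivity can take the place of reversibility. The following example shows that the finite test does not extend so far.

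\begin{example}\label{ex:intro}
Let
\begin{align*}
x_1\nx&=(1-x_2u)\,u,\\
x_2\nx&=(1-x_2u)\big(x_2^2+(u-x_1-1)^2\big),
\end{align*}
where $\langle1\rangle$ marks the next value of a variable. This system is forward accessible from every state in two steps (Lemma \ref{lem:planar}). Any state with $x_2\neq0$ is sent to the origin by $u=1/x_2$. For $y\ne0$, however, the only predecessor of $(y,0)$ is $(y-1,0)$. Thus backward accessibility to $(k,0)$, $k=0,1,2,\dots$, takes exactly $k+1$ steps, and it fails at all other points of the axis. No fixed number of steps is enough, and the set of failures is not even semialgebraic.
\end{example}

Our aim is to determine how much of the finite test survives when time is reversed. Put
\begin{equation}\label{N}
N(n,m,r):=\sum_{i=1}^{n}\big(r+1-\lceil i/m\rceil\big).
\end{equation}
This equals $nr$ for $m\ge n$, and $nr-n(n-1)/2$ for $m=1$. For analytic systems with $n$ states, $m$ inputs, a connected input set and finite $r^*$, we prove the following.
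\begin{enumerate}
\item If the system is submersive at \emph{every} point and the target lies outside $S_\infty$, then $N(n,m,r^*)$ steps decide backward accessibility (Theorem \ref{thm:bound}).
\item For all $n$, $m$ and $r^*\ge n/m$, some reversible rational system needs exactly this many steps (Theorem \ref{thm:sharp}).
\item If submersivity is only generic, as in \cite{SPBK}, backward accessibility is undecidable for one fixed polynomial system with $n=2$, $m=1$, $r^*=2$ and $S_\infty=\emptyset$, even on a compact state space (Theorem \ref{thm:planar}).
\item If the target may lie in $S_\infty$, it is undecidable for one fixed polynomial system with $n=m=4$ and $r^*=1$ that is submersive at every point (Theorem \ref{thm:singular}).
\end{enumerate}

Forward and backward accessibility of invertible systems were studied in \cite{JS} and \cite{AS}. The closest precursor of the first result is the work of Sontag and Wirth \cite{SW} on input sequences that are nonsingular for all initial states. Running such a sequence backward gives a finite backward test for a reversible system, and our dimension count is in the same spirit. We know of no earlier source for the exact value (\ref{N}), or for the undecidability of backward accessibility.

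Undecidability of \emph{reachability} is well known for planar piecewise affine maps \cite{KCG} and for families of planar affine maps \cite{BP}. Recently Quartz et al.\ \cite{QSDL} proved mortality of $2\times2$ integer matrices undecidable by way of reachability on the projective line. We therefore claim no novelty for undecidable reachability in one dimension. We need it for a single bounded algebraic curve, and derive this form from a theorem of Conway \cite{Conway}.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:crit} proves the upper bound, and Section \ref{sec:limits} contains the constructions that limit it. The algebraic curve is built in the Appendix.

\section{Preliminaries}\label{sec:pre}

We study systems
\begin{equation}\label{sys}
x\nx=\Phi(x,u),
\end{equation}
where $\Phi:X\times U\to X$ is analytic and $X\subseteq\R^n$, $U\subseteq\R^m$ are open and connected. Where this is said explicitly, $X$ is instead a compact polygon and $\Phi$ is a polynomial map of $X\times U$ into its interior. A system is \emph{rational} if $\Phi$ is rational with denominators that do not vanish on $X\times U$.

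The system is \emph{generically submersive} if $\partial\Phi/\partial(x,u)$ has rank $n$ almost everywhere, and \emph{pointwise submersive} if it has rank $n$ everywhere. It is \emph{reversible} if every $\Phi(\cdot,u)$ is a diffeomorphism of $X$ onto $X$. Reversible systems are pointwise submersive.

Let $\Phi^k(x,\bu)$ be the state reached from $x$ under $\bu\in U^k$, and let
\begin{align*}
\A_k^+(x)&=\{\Phi^k(x,\bu):\bu\in U^k\},\\
\A_k^-(y)&=\{x\in X:y\in\A_k^+(x)\}.
\end{align*}
The points of $\A_1^-(y)$ are the \emph{predecessors} of $y$.

\begin{definition}
Let $r^+(x)$ be the least $k\geq1$ for which $\A_k^+(x)$ has nonempty interior, or $\infty$ if there is none. Define $r^-(y)$ likewise from $\A_k^-(y)$. The system is \emph{forward accessible from} $x$ if $r^+(x)<\infty$, and \emph{backward accessible to} $y$ if $r^-(y)<\infty$.
\end{definition}

The sets $\A_k^\pm$ are countable unions of compact sets. By Baire's theorem, it is therefore equivalent to ask that $\bigcup_k\A_k^\pm$ have nonempty interior, as is done in \cite{SPBK}.

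\begin{definition}
The \emph{accessibility index} $r^*$ is the supremum of the finite values of $r^+$. The \emph{backward index} $\rho^*$ is the supremum of the finite values of $r^-$.
\end{definition}

Let $S_\infty=\{x:r^+(x)=\infty\}$. We always assume $S_\infty\ne X$. A state that can be driven to a point outside $S_\infty$ is itself outside $S_\infty$. Equivalently, $\Phi(S_\infty\times U)\subseteq S_\infty$.

Put $M_k=\partial\Phi^k/\partial\bu$. The set $\A_k^+(x)$ has nonempty interior if and only if $\rank M_k(x,\bu)=n$ for some $\bu$ \cite{JS}. In particular $r^*\ge n/m$. By the chain rule,
\begin{equation}\label{rec}
M_{k+1}=[\,A_kM_k\mid B_k\,],
\end{equation}
where $A_k$ and $B_k$ are $\partial\Phi/\partial x$ and $\partial\Phi/\partial u$ at time $k$. Thus the rank grows by at most $m$ in one step. For a pointwise submersive system, a rank that has reached $n$ stays equal to $n$.

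\section{Backward Accessibility Criteria}\label{sec:crit}

In this section the system is pointwise submersive, so all maps $\Phi^k$ are submersions. Fix a target $y$. The set
\[
Z_k=\{(x,\bu)\in X\times U^k:\Phi^k(x,\bu)=y\}
\]
is empty or a manifold of dimension $km$, and $Z_0=\{y\}$. The projection $\pi_k:Z_k\to X$ has image $\A_k^-(y)$. If $\pi_k$ has rank $n$ somewhere, then $r^-(y)\le k$.

For $a\le b$ and a trajectory $\omega\in Z_b$, let $\omega_a\in Z_a$ consist of its last $a$ steps. The map $\omega\mapsto\omega_a$ is open, because it is the restriction of a submersion $X\times U^b\to X\times U^a$ to the full preimage of $Z_a$.

The next lemma shows that a pause in the growth of the backward sets delays forward accessibility.

\begin{lemma}\label{lem:stall}
Let $a<b$ and $\omega\in Z_b$. Suppose that $\pi_b$ near $\omega$ and $\pi_a$ near $\omega_a$ have the same constant rank $j$. Then $x=\pi_b(\omega)$ satisfies $\rank M_{b-a}(x,\bu)\le j$ for all $\bu\in U^{b-a}$.
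\end{lemma}

\begin{proof}
Put $l=b-a$. By the rank theorem, there are neighborhoods $W_a$ of $\omega_a$ and $W_b$ of $\omega$ that $\pi_a$ and $\pi_b$ map submersively onto $j$-dimensional submanifolds $Y_a$ and $Y_b$ of $X$. Shrink $W_b$ so that truncation maps it into $W_a$. Since $\Phi^l$ is a submersion,
\[
G=\{(x',\bu)\in X\times U^l:\Phi^l(x',\bu)\in Y_a\}
\]
is a submanifold of dimension $j+lm$.

Write the points of $W_b$ as $(x',\bu,\bv)$ with $\bu\in U^l$ and $\bv\in U^a$. Forgetting $\bv$ maps $W_b$ onto a set $G'\subseteq G$. This set is open in $G$. Indeed, $\pi_a:W_a\to Y_a$ has a local section through each point, so a small change of $(x',\bu)$ within $G$ can be completed to a point of $Z_b$ by a small change of $\bv$.

Thus $G'$ is a submanifold of dimension $j+lm$. It lies in $Y_b\times U^l$, which has the same dimension, so it is open in $Y_b\times U^l$. Hence $\Phi^l(x,\bu)\in Y_a$ for all $\bu$ in a nonempty open subset of $U^l$. On that subset $\rank M_l(x,\bu)\le j$. By analyticity the same holds on the connected set $U^l$.
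\end{proof}

\begin{theorem}\label{thm:bound}
Let the system (\ref{sys}) be pointwise submersive with $r^*<\infty$, and put $N=N(n,m,r^*)$. If $y\notin S_\infty$ and $\A_N^-(y)\ne\emptyset$, then $r^-(y)\le N$. In particular, the system is backward accessible to a state $y\notin S_\infty$ if and only if $r^-(y)\le N$.
\end{theorem}

\begin{proof}
For $\omega\in Z_N$ and $0\le k\le N$, let $d_k(\omega)$ be the rank of $\pi_k$ at $\omega_k$. Choose $\omega$ that maximizes $\sum_kd_k(\omega)$. Ranks are lower semicontinuous, so every $d_k$ is constant near $\omega$. Since truncation is open, $\pi_k$ has constant rank $d_k=d_k(\omega)$ near $\omega_k$.

Suppose that $d_a=d_b=j<n$ with $a<b$, and let $x=\pi_b(\omega_b)$. The state $x$ can be driven to $y$, so $x\notin S_\infty$, and $M_{r^*}(x,\cdot)$ has rank $n$ somewhere. By Lemma \ref{lem:stall}, $M_{b-a}(x,\cdot)$ has rank at most $j$ everywhere. Hence $b-a<r^*$, and (\ref{rec}) gives $n\le j+m(r^*-b+a)$. That is,
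\[
b-a\le r^*-\lceil(n-j)/m\rceil .
\]
So a value $j<n$ occurs at most $r^*+1-\lceil(n-j)/m\rceil$ times among $d_0,\dots,d_N$. Over $j=0,\dots,n-1$ these bounds add up to $N$, whereas there are $N+1$ terms. Therefore some $d_k$ equals $n$, and $r^-(y)\le N$.

For the last assertion, note that $N<r^-(y)<\infty$ would imply $\A_N^-(y)\neq\emptyset$.
\end{proof}

\begin{corollary}\label{cor}
The inequality $\rho^*\le N(n,m,r^*)$ holds if either
\begin{enumerate}
\item[(i)] the system is pointwise submersive, $r^*<\infty$ and $S_\infty=\emptyset$, or
\item[(ii)] the system is rational and reversible, and $X$ is semialgebraic.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (i) is immediate. In case (ii), $r^*$ is finite and $S_\infty$ is a proper algebraic subset of $X$ \cite[Sec.~IV-A]{SPBK}. Fix $u$ and let $f=\Phi(\cdot,u)$. Its inverse is Nash, that is, analytic and semialgebraic. The sets $f^k(S_\infty)$ thus form a descending chain of zero sets of Nash functions. The ring of Nash functions on $X$ is Noetherian \cite[Sec.~8.7]{BCR}, so the chain stabilizes. As $f$ is bijective, $f^{-1}(S_\infty)=S_\infty$.

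Hence for $y\in S_\infty$ all sets $\A_k^-(y)$ lie in $S_\infty$, and $r^-(y)=\infty$. The other targets are covered by Theorem \ref{thm:bound}.
\end{proof}

\section{Limits of the Finite Test}\label{sec:limits}

We show in turn that the number of steps in Theorem \ref{thm:bound} cannot be lowered, that pointwise submersivity cannot be weakened to generic submersivity, and that the condition $y\notin S_\infty$ cannot be dropped.

\subsection{Reversible case}

\begin{theorem}\label{thm:sharp}
For all positive integers $n$, $m$ and $r\ge n/m$ there is a reversible rational system with $X=\R^n$ and $U=\R^m$ such that
\[
S_\infty=\emptyset,\qquad r^*=r,\qquad \rho^*=N(n,m,r).
\]
\end{theorem}

\begin{proof}
We first build a system with $2n$ inputs whose backward sets are confined to a prescribed sequence of affine subspaces. Then we pass to $m$ inputs.

\emph{Step 1: the subspaces.} Put $N=N(n,m,r)$ and $s_j=r-\lceil(n-j)/m\rceil\geq0$ for $0\le j<n$. Let $d_0\le\dots\le d_{N-1}$ be the sequence in which each $j$ occurs $s_j+1$ times. For $0\le k<N$ define
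\[
V_k=\{x\in\R^n:x_1=k,\ x_i=0\text{ for }i>d_k+1\},
\]
and let $V=\bigcup_kV_k$. The $V_k$ are pairwise disjoint, $\dim V_k=d_k$, and $V_0=\{0\}$. The direction space $E_k$ of $V_k$ is spanned by the unit vectors $e_2,\dots,e_{d_k+1}$. The translation $\tau(x)=x-e_1$ satisfies $\tau(V_k)\supseteq V_{k-1}$, with equality exactly when $d_k=d_{k-1}$.

\emph{Step 2: a system with $2n$ inputs.} Let $q_k(x)$ be the squared distance from $x$ to $V_k$. For $w\in\R^n$ put
\begin{align*}
h_i(x)&=\prod_{k:\ e_i\notin E_k}\frac{q_k(x)}{1+q_k(x)},\\
H_w(x)&=x+\frac1{nN}\sum_{i=1}^n\frac{w_i}{1+w_i^2}\,h_i(x)\,e_i .
\end{align*}
Each factor of $h_i$ is $1$-Lipschitz with values in $[0,1)$. So $H_w-\mathrm{id}$ is $\frac12$-Lipschitz, and $H_w$ is a diffeomorphism of $\R^n$.

On $V_k$ the function $h_i$ is nonzero exactly when $e_i\in E_k$. Hence $H_w$ maps $V_k$ into itself, and onto itself by the same Lipschitz bound. Outside $V$ no $h_i$ vanishes. At $w=0$ the image of $\partial H_w(x)/\partial w$ is therefore $E_k$ for $x\in V_k$, and $\R^n$ for $x\notin V$.

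For $p=(v,w)\in\R^{2n}$ let
\[
\Psi(x,p)=H_v\big(\tau(H_w(x))\big).
\]
Call $x$ \emph{slow} if $x\in V_k$ for some $k\ge1$ with $d_k=d_{k-1}$. Then:
\begin{enumerate}
\item[(a)] If $\Psi(x,p)\in V_{k-1}$ and $1\le k<N$, then $x\in V_k$.
\item[(b)] If $x\in V_k$ is slow, then $\Psi(x,p)\in V_{k-1}$ for all $p$. At $p=0$, $\partial\Psi/\partial x$ is the identity and $\partial\Psi/\partial p$ has image $E_k$.
\item[(c)] If $x$ is not slow, there is $p$ with $\rank\partial\Psi/\partial p=n$ and $\Psi(x,p)\notin V$.
\end{enumerate}

Properties (a) and (b) follow directly from the above. To prove (c), we first find a point of rank $n$. If $x\notin V$, differentiate in $w$ at $p=0$. If $x\in V_0$, then $\tau(x)\notin V$, and we differentiate in $v$ at $p=0$. If $x\in V_k$ with $d_k>d_{k-1}$, the points $H_w(x)$ fill a neighborhood of $x$ in $V_k$. So $\tau(H_w(x))\notin V$ for some $w$, and we differentiate in $v$ at $p=(0,w)$. In each case $\Psi(x,\cdot)$ is a submersion near the point found. As $V$ has empty interior, (c) follows.

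\emph{Step 3: $m$ directions per step suffice.} Take a state $x$, inputs $p_0,\dots,p_{r-1}$ and $2n\times m$ matrices $Q_0,\dots,Q_{r-1}$. Let $A_t$ and $B_t$ be the derivatives of $\Psi$ in $x$ and $p$ along the resulting trajectory. Starting from the empty matrix, define
\[
\widetilde M_{t+1}=[\,A_t\widetilde M_t\mid B_tQ_t\,].
\]
We claim that for every $x$ some choice gives $\rank\widetilde M_r=n$.

If $x\in V_k$ is slow, put $j=d_k$ and apply $p_t=0$ until the state is no longer slow. This takes $s\le s_j$ steps, and by (b) the $Q_t$ can be chosen so that $\rank\widetilde M_s=\min(j,ms)$. If $x$ is not slow, put $s=j=0$. In the remaining $r-s$ steps choose $p_t$ by (c). Then $A_t$ is invertible and $B_t$ is onto, so each step can raise the rank by $m$ until it reaches $n$. The claim follows, since $mr\ge n$ and $j+m(r-s_j)\ge n$ give
\[
\min(j,ms)+m(r-s)\ge n.
\]

\emph{Step 4: passing to $m$ inputs.} The function $\det(\widetilde M_r\widetilde M_r^T)$ is rational in $x$, the $p_t$ and the $Q_t$, with a denominator that has no real zeros. Let $D$ be the degree of its numerator. Let $\Gamma$ be the finite set of pairs $(p,Q)$ with all entries in $\{0,\dots,D\}$. For each fixed $x$ the numerator is a nonzero polynomial by Step 3, so it is nonzero at some point of the grid $\Gamma^r$.

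By Hermite interpolation there is a polynomial map $\gamma:\R^m\to\R^{2n}$ such that every element of $\Gamma$ equals $(\gamma(u),\gamma'(u))$ for some $u$. Define
\[
\Phi(x,u)=\Psi(x,\gamma(u)).
\]
This system is rational and reversible. Its matrix $M_r(x,\bu)$ is $\widetilde M_r$ evaluated at $p_t=\gamma(u_t)$ and $Q_t=\gamma'(u_t)$. Hence $r^+(x)\le r$ for all $x$.

By (b), the trajectory from the single point of $V_{s_0}$ does not depend on the first $s_0$ inputs. At that point $r^+\ge s_0+\lceil n/m\rceil=r$, so $r^*=r$. By (a), $\A_k^-(0)\subseteq V_k$ for $k<N$, so $r^-(0)\ge N$. Reversibility gives $\A_N^-(y)\ne\emptyset$ for all $y$, and Theorem \ref{thm:bound} yields $\rho^*=r^-(0)=N$.
\end{proof}

Thus $N(n,m,r^*)$ is the exact maximum of the backward index in both classes of Corollary \ref{cor}. For instance, a reversible single-input system can be forward accessible from every state in the least possible time $n$, and still need $n(n+1)/2$ steps backward.

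\subsection{Generically submersive case}

Let $P(x_1,u)$ be a real polynomial such that $P(x_1,\cdot)$ is nonconstant for every $x_1\in\R$. A \emph{chain} of length $k\ge0$ is a sequence of reals $y_0,\dots,y_k$ with $P(y_{i+1},y_i)=0$ for all $i<k$. For $\eta>0$ consider
\begin{equation}\label{planar}
\begin{aligned}
x_1\nx&=(1-x_2u)\,u,\\
x_2\nx&=\eta\,(1-x_2u)\big(x_2^2+P(x_1,u)^2\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:planar}
Let $X=\R^2$ and $U=\R$.
\begin{enumerate}
\item[(i)] The system (\ref{planar}) is generically submersive, and $r^+(x)=2$ for all $x$.
\item[(ii)] If the shortest chain from $y$ to $0$ has length $k$, then $r^-((y,0))=k+1$. If there is no such chain, then $r^-((y,0))=\infty$.
\end{enumerate}
If the real zeros of $P$ lie in $(-L,L)^2$, where $L\ge2$, and $\eta$ is small enough, the same holds with $X=[-2L^2,2L^2]\times[-1,1]$ and $U=(-L,L)$.
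\end{lemma}

\begin{proof}
(i) Fix $x$ and write $(a,b)=\Phi(x,u_0)$. Then $b$ is a nonconstant polynomial in $u_0$. For large $u_0$ we have $b\ne0$, so $\theta=1-bu_1$ can replace $u_1$ as a coordinate. In the coordinates $(u_0,\theta)$ we have $\Phi^2=\theta g$, where
\[
g=\big(u_1,\ \eta(b^2+P(a,u_1)^2)\big),\qquad u_1=(1-\theta)/b.
\]
The Jacobian determinant of $\theta g$ is
\[
\theta\,\det(\partial g/\partial u_0,\,g)\big|_{\theta=0}+O(\theta^2).
\]
If it vanished identically, then at $\theta=0$ the ratio
\[
g_2/g_1=\eta\, b\,\big(b^2+P(a,1/b)^2\big)
\]
would be constant for large $u_0$. But its modulus is at least $\eta|b|^3$, which tends to infinity. So $M_2(x,\cdot)$ has rank $2$ somewhere. There is only one input, hence $r^+(x)=2$. By (\ref{rec}), $\Phi$ is submersive at some point, and thus almost everywhere.

(ii) Every $x$ with $x_2\ne0$ is sent to the origin by $u=1/x_2$. So a chain of length $k$ from $y$ to $0$ will give $r^-((y,0))\le k+1$ once we know the predecessors of the other points of the axis.

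For $y\neq0$, the equation $\Phi(x,u)=(y,0)$ forces $1-x_2u\ne0$. It is therefore equivalent to $x_2=0$, $u=y$ and $P(x_1,y)=0$. Suppose that no chain of length less than $l$ leads from $y$ to $0$. By induction, $\A_l^-((y,0))$ then consists exactly of the points $(y_l,0)$, where $y_l$ ends a chain of length $l$ from $y$. This set has empty interior, and (ii) follows.

In the compact case $|x_1\nx|<L(1+L)\le2L^2$, and $|x_2\nx|<1$ for small $\eta$. Part (i) persists because $\det M_2$ is a polynomial. Part (ii) persists because chains of positive length lie in $(-L,L)$, and $u=1/x_2$ is admissible for $|x_2|>1/L$.
\end{proof}

\begin{example}
Take $P=(2x_1-u+1)(2x_1-3u-2)$. In the variable $t=y+1$, a chain moves from $t$ to $t/2$ or to $(3t+1)/2$. From an integer, exactly one of these moves gives an integer. The other gives an even denominator, which no later move removes. So the Collatz conjecture is equivalent to backward accessibility of (\ref{planar}) to all the states $(k,0)$, $k=0,1,2,\dots$
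\end{example}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:curve}
There is a polynomial $P(x_1,u)$ with rational coefficients and bounded real zero set, nonconstant in $u$ for every real $x_1$, such that no algorithm decides whether a chain leads from a given rational number to $0$.
\end{lemma}

\begin{theorem}\label{thm:planar}
There is a planar single-input polynomial system with rational coefficients such that
\begin{enumerate}
\item[(i)] it is generically submersive and forward accessible from every state in two steps;
\item[(ii)] no algorithm decides whether it is backward accessible to a given rational state;
\item[(iii)] the finite values of $r^-$ at rational states are not bounded by any computable function of the state, and in particular $\rho^*=\infty$.
\end{enumerate}
One may take $X=\R^2$ and $U=\R$, or a compact rectangle $X$ and a bounded interval $U$.
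\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Lemmas \ref{lem:planar} and \ref{lem:curve} with a small rational $\eta$. For given $k$ and rational $y$, the Tarski--Seidenberg algorithm decides whether $\A_k^-(y)$ has nonempty interior. A computable bound on $k$ would therefore contradict (ii).
\end{proof}

Two state variables are needed for this behavior.

\begin{proposition}
Let the system (\ref{sys}) be rational with $n=1$ and $U$ semialgebraic. Then $\rho^*<\infty$.
\end{proposition}

\begin{proof}
The set $S$ of states $x$ for which $\Phi(x,\cdot)$ is constant is a proper algebraic subset of $X$, hence finite. The critical values of $\Phi$ form a semialgebraic set of measure zero in $\R$, which is also finite. Let $E$ be the union of this set with $\Phi(S\times U)$.

Suppose that $y\notin E$ has a predecessor. Then $\Phi^{-1}(y)$ is an $m$-dimensional manifold. Its projection to $X$ is not locally constant, since otherwise $y\in\Phi(S\times U)$. Hence $r^-(y)=1$.

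Now let $2\le k=r^-(y)<\infty$. The semialgebraic set $\A_{k-1}^-(y)$ has empty interior, so it is finite. One of its points $y_{k-1}$ must then satisfy $r^-(y_{k-1})=1$. Along a trajectory $y_{k-1},\dots,y_0=y$, minimality of $k$ gives $r^-(y_i)=k-i$. So $y_0,\dots,y_{k-2}$ are distinct points of $E$, and $k\le|E|+1$.
\end{proof}

\subsection{Targets in the singular set}

Trajectories cannot leave $S_\infty$, but they may enter it. This can make the backward index infinite even when the state space is compact and every transition map is a diffeomorphism onto its image.

\begin{example}
Let $X=\{|x_1-x_2|\le1,\ |x_2|\le1\}$ and $U=(\frac32,2)\times(1,\frac32)$, and consider
\[
x_1\nx=\frac{x_1+u_2x_2}{10},\qquad x_2\nx=\frac{x_2(u_1-x_1)}{10}.
\]
Since $|x_1\nx|\le0.35$ and $|x_2\nx|\le0.4$, the image lies in the interior of $X$. The Jacobian determinant in $x$ is $(u_1-x_1+u_2x_2)/100$, which is positive on $X\times U$. So $x_2\nx$ is strictly monotone on each segment where $x_1\nx$ is constant, and $\Phi(\cdot,u)$ is injective.

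The axis $x_2=0$ is invariant and $\det M_1=-x_2^2/100$. Hence $S_\infty=X\cap\{x_2=0\}$ and $r^*=1$.

A predecessor of $(y,0)$ off the axis has $x_1=u_1>\frac32$. Then $x_2>\frac12$, and so $y>0.2$. For $0<y\le0.1$ the only predecessor is therefore $(10y,0)$. On the other hand, every $x$ near $(1.8,0.9)$ is sent to $(0.3,0)$ by $u=(x_1,(3-x_1)/x_2)$. Thus $r^-((3\cdot10^{-k},0))=k$ for all $k\ge1$, and $\rho^*=\infty$.
\end{example}

\begin{theorem}\label{thm:singular}
There is a pointwise submersive polynomial system with rational coefficients, $X=\R^4$, $m=4$ and $r^*=1$, for which no algorithm decides whether it is backward accessible to a given rational state of $S_\infty$. All its maps $\Phi(\cdot,u)$ are surjective.
\end{theorem}

\begin{proof}
There is a fixed list of pairs of words $(g_i,h_i)$, $1\le i\le s$, such that it is undecidable whether a given pair $(g_0,h_0)$ admits a \emph{match}
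\[
g_0g_{i_1}\cdots g_{i_k}=h_0h_{i_1}\cdots h_{i_k}
\]
with $k\ge0$ and $1\le i_1,\dots,i_k\le s$. This is the standard reduction to the modified Post correspondence problem \cite[Sec.~8.5]{HU}, applied to a universal Turing machine. Only the first pair depends on the input of the machine.

As is usual in such reductions (cf.\ \cite{BP}), regard the letters as nonzero digits in some base. A pair of words then becomes a point of $\mathbb{Z}^2$. Appending $(g_i,h_i)$ becomes an affine map $T_i$ whose linear part is diagonal and positive.

\emph{Step 1: replacing the index $i$ by a real input.} Let $J=(\frac12,s+\frac12)$ and $\lambda(u)=\prod_{i=1}^s(u-i)$. By interpolation, choose a polynomial map with rational coefficients
\[
f(z,u)=\big(a_1(u)z_1+c_1(u),\ a_2(u)z_2+c_2(u)\big)
\]
such that $f(\cdot,i)=T_i^{-1}$. After adding a large multiple of $\lambda^2$ to $a_1$ and $a_2$, both are positive on the closure of $J$. Let $T_u$ denote the inverse of $f(\cdot,u)$.

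The coefficients of $T_u$ are Lipschitz in $u\in J$. If $i$ is an integer nearest to $u$, then $|u-i|$ is at most a constant times $|\lambda(u)|$. So there is a positive integer $C$ such that, for all $z,\hat z\in\R^2$,
\begin{equation}\label{err}
|T_uz-T_i\hat z|^2\le C\big(|z-\hat z|^2+\lambda(u)^2(1+|z|^2)\big).
\end{equation}

We add a coordinate $e$ that bounds the accumulated error. For $\xi=(z,e)\in\R^3$ put
\begin{align*}
F_u(\xi)&=\big(f(z,u),\ e/C-\lambda(u)^2(1+|f(z,u)|^2)\big),\\
\chi(\xi)&=1-2(z_1-z_2)^2-4e.
\end{align*}
For $u\in J$ the map $F_u$ is a diffeomorphism of $\R^3$, with
\[
F_u^{-1}(\xi)=\big(T_uz,\ Ce+C\lambda(u)^2(1+|z|^2)\big).
\]

Let $z^0$ encode $(g_0,h_0)$ and put $\xi^0=(z^0,0)$. We claim that a match exists if and only if some composition of maps $F_u^{-1}$, possibly empty, takes $\xi^0$ to a point where $\chi>0$. The indices of a match, used as inputs, lead to a point with $\chi=1$. Conversely, let some inputs lead to $(z,e)$, and let $\hat z\in\mathbb{Z}^2$ be obtained by rounding these inputs to nearest integers. By (\ref{err}) and induction, $|z-\hat z|^2\le e$. If $\chi(z,e)>0$, then
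\[
(\hat z_1-\hat z_2)^2\le2(z_1-z_2)^2+4e<1.
\]
So $\hat z_1=\hat z_2$, and the rounded inputs form a match.

\emph{Step 2: the system.} Take the state $(\xi,w)\in\R^3\times\R$ and the input $(u,v)\in J\times\R^3$, and define
\[
\xi\nx=F_u(\xi)+wv,\qquad w\nx=u\,\big(w-\chi(\xi\nx)w^3\big).
\]
We may use $(\xi\nx,w,u,v)$ as global coordinates on $X\times U$. In them, the derivatives of $w\nx$ in $w$ and $u$ are $u(1-3\chi w^2)$ and $w(1-\chi w^2)$. These never vanish together, so the system is pointwise submersive. The transition maps are surjective because $w\mapsto w-\chi w^3$ is surjective for every value of $\chi$.

The hyperplane $w=0$ is invariant. At a state with $w\ne0$, the pair $(u,\xi\nx)$ is a coordinate system on $U$, and the derivative of $w\nx$ in $u$ is nonzero wherever $\chi(\xi\nx)w^2\neq1$. Hence $S_\infty=\{w=0\}$ and $r^*=1$.

\emph{Step 3: the target $(\xi^0,0)$.} The predecessors of $(\xi,0)$ in $S_\infty$ are the points $(F_u^{-1}(\xi),0)$. A predecessor outside $S_\infty$ exists exactly when $\chi(\xi)>0$. If there is no match, all sets $\A_k^-((\xi^0,0))$ therefore lie in the hyperplane $S_\infty$.

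If there is a match, some state $y\notin S_\infty$ can be driven to $(\xi^0,0)$. By surjectivity, $\A_k^-(y)\ne\emptyset$ for all $k$, so $r^-(y)<\infty$ by Theorem \ref{thm:bound}. Thus the system is backward accessible to $(\xi^0,0)$ if and only if a match exists.
\end{proof}

\section{Conclusion}

For pointwise submersive systems with finite $r^*$, and for targets outside $S_\infty$, backward accessibility is decided in $N(n,m,r^*)$ steps, and this number is optimal. If submersivity is only generic, or if targets in $S_\infty$ are allowed, there are polynomial systems for which no algorithm decides it. We leave open whether backward accessibility is decidable for pointwise submersive polynomial systems of dimension two or three.

\appendix[Proof of Lemma \ref{lem:curve}]

We use the following consequence of Conway's theorem \cite{Conway}. There are an integer $b\ge1$ and a map $g$ of the positive integers to themselves, with $g(\ell)/\ell$ depending only on $\ell$ modulo $b$, such that
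\[
K=\{k\ge1:\text{some iterate of $g$ maps $2^k$ to }1\}
\]
is not recursive. For $1\le i\le b$ and $j\ge0$ we have $g(bj+i)=a_ij+g(i)$, with positive integers $a_i$.

The iteration of $g$ will be simulated in one real register. Wrong guesses leave a residue that can never be cancelled, an idea used for wreath products in \cite{LSZ}. Divisibility arguments of the kind below are applied to piecewise affine maps in \cite{BKP}.

\emph{Step 1: machines and curves.} A \emph{machine} is a finite directed graph whose vertices are nonnegative integers. Each edge carries rational labels $\alpha,\beta\ge1$ and $\delta\ge0$. A configuration is a pair $(q,t)$ of a vertex and a number $t\in[0,1]$. An edge from $q$ to $q'$ permits the move from $(q,t)$ to $(q',t')$ when
\begin{equation}\label{move}
\alpha t+\beta t'+\delta tt'=1.
\end{equation}
Let $P(x_1,u)$ be the product, over all edges, of the polynomials $\alpha t+\beta t'+\delta tt'-1$ with
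\[
t=(u-3q)^2,\qquad t'=(x_1-3q')^2.
\]
Each factor is quadratic in $u$ with positive leading coefficient. Nonnegative solutions of (\ref{move}) satisfy $t,t'\le1$, so the real zero set of $P$ is bounded.

Let both numbers $3q\pm\sqrt t$ represent $(q,t)$. The intervals $[3q-1,3q+1]$ are disjoint, so the chains that start at a representative are exactly the representations of runs of the machine. Such a chain ends at $0$ if and only if the run ends at $(0,0)$.

\emph{Step 2: available operations.} Call $z=t/(1-t)\in[0,\infty]$ the value of the register. The labels $(1,1,\delta)$ give the map $z\mapsto1/((1+\delta)z)$, and the labels $(1,2,0)$ give $z\mapsto1/(1+2z)$. Exchanging $\alpha$ and $\beta$ gives the inverse relation.

Paths of edges therefore realize, for every rational $c>0$, the maps $z\mapsto1/z$, $z\mapsto cz$, $z\mapsto z+c$ and $z\mapsto z-c$. The last one is blocked when $z<c$. Subtracting and then adding $c$ tests whether $z\ge c$. The same test between two inversions checks an upper bound. So any finite nondeterministic program made of these operations is a machine.

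\emph{Step 3: the program.} Put $\eps=5/36$ and $I=[2,7/2]$. Define three instructions.
\begin{itemize}
\item \textsf{push}: test $z\in I$; divide by $\eps$ one or more times; add $2$; multiply by $\eps$ any number of times; test $z\in I$.
\item \textsf{pop}: test $z\in I$; replace $z$ by $(z-3)/\eps$.
\item \textsf{age}: replace $z$ by $3z/2$.
\end{itemize}
A \textsf{push} produces $\eps^\mu(z+2\eps^\nu)$ with integers $\mu$ and $\nu\ge1$. Since $z+2\eps^\nu\in[2,4)$, its last test forces $\mu=0$. So it adds $2\eps^\nu$ for a freely chosen $\nu\ge1$, subject to the two tests.

A \emph{round} chooses $i\in\{1,\dots,b\}$ and executes, from left to right,
\[
(\textsf{push}^{a_i}\,\textsf{pop}^{b})^{j}\ \textsf{push}^{g(i)}\ \textsf{pop}^{i}\ \textsf{age},
\]
where the loop is repeated any number $j\ge0$ of times. A round with $\ell$ pops has $g(\ell)$ pushes. The program executes any number of rounds, then one more \textsf{pop}, and stops at the vertex $0$. Put
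\[
z_\ell=3(1+\eps+\dots+\eps^{\ell-1}).
\]
We claim that the program can lead from $z_\ell$ to the final value $0$ if and only if the orbit of $\ell$ under $g$ contains $1$.

To see this, describe the register by a finite collection of tokens. A token of weight $c$ at position $\nu\ge0$ contributes $c\eps^\nu$ to $z$. Initially there is a token of weight $3$ at each of the positions $0,\dots,\ell-1$. A \textsf{push} adds a token of weight $2$, and \textsf{age} multiplies all weights by $3/2$. So the possible weights are $2,3,9/2,\dots$

\emph{Step 4: the intended run.} Suppose that the orbit of $\ell$ contains $1$. Choose the round with $bj+i=\ell$, and let every \textsf{push} use the first free position. Every \textsf{pop} removes the token of weight $3$ at position $0$ and lowers the other positions by one. At every test,
\[
3\le z<3/(1-\eps)=108/31<7/2.
\]
So the round is completed, and it ends with the value $z_{g(\ell)}$. Repeating this leads to $z_1=3$, and the last \textsf{pop} gives $0$.

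\emph{Step 5: arbitrary runs.} Suppose that a run ends with the value $0$. Let $R$ be the ring of rationals whose denominators are prime to $5$. Then $\eps\in5R$, and all weights lie in $R$. None of the three instructions takes a value outside $R$ into $R$. Hence $z\in R$ between all instructions of the run.

Assume inductively that the description by tokens is valid just before some \textsf{pop}, and let $z'$ be its result. Then $z=3+\eps z'\equiv3$ modulo $5R$. Let $c$ be the total weight at position $0$. Then $c\equiv z$ modulo $5R$, and $0\le c\le z\le7/2$. The inequality gives $c\in\{0,2,3\}$, and the congruence gives $c=3$. So the \textsf{pop} removes exactly one token, of weight $3$, and lowers the other positions by one. The description by tokens remains valid.

At the end no token is left, so every token was removed while its weight was $3$. The initial tokens were therefore removed before the first \textsf{age}. Every other token was removed after exactly one \textsf{age} had acted on it. It follows that the numbers of pops in the successive rounds, and then in the final part of the program, are $\ell,g(\ell),g(g(\ell)),\dots$ The last of these numbers is $1$. This proves the claim.

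\emph{Step 6: rational starting points.} Precede the program by the operations $z\mapsto z+1$, $z\mapsto1/z$ and $z\mapsto3z/(1-\eps)$, starting at the vertex $1$. They turn the configuration $(1,\eps^\ell)$ into the register value $3(1-\eps^\ell)/(1-\eps)=z_\ell$. For $\ell=2^k$ with $k\geq1$, this configuration is represented by the rational number $3+\eps^{2^{k-1}}$. A chain leads from this number to $0$ if and only if $k\in K$. \hfill$\square$

\end{document}
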